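# A Short Proof of the Regret Bound for Adaptive Welfare Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the oracle inequality of Ponomarev and Shi (2026) for doubly robust policy learning with a data-driven choice of policy class. The main step shows that a class of finite VC dimension can be randomly thinned at little cost in Rademacher complexity. It requires no packing or covering numbers and no entropy integral. A single regret lemma then handles both estimation and model selection. The universal constant falls from 58 to 7, and the cost of choosing among $K$ classes falls from $\sqrt K$ to $\sqrt{2\log K}$ without tail assumptions. We also give a brief proof of the matching lower bound.

## 1 Introduction

A planner who assigns treatment on the basis of observational data must decide both which rule to use and how elaborate that rule may be. The Adaptive Welfare Maximization (AWM) procedure of Ponomarev and Shi (2026, henceforth PS) makes both decisions from the data. Their main theorem bounds its expected regret by the best available trade-off between approximation error and $\sqrt{VC/n}$. The proof is long for two reasons. First, avoiding a factor of $\sqrt{\log n}$ takes a sharp maximal inequality, which they derive from covering numbers. Second, the errors in the nuisance estimates are tracked separately through each stage of the procedure.

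In this paper, we shorten both parts. For the maximal inequality, we sample some coordinates and keep one policy for each pattern of decisions on them. Two policies that are far apart have a noisy difference, but they are also unlikely to share a pattern. The two effects cancel in the inequality
$$(1-q)^{\ell}e^{\ell q}\leqslant 1,$$
which yields a recursion for the Rademacher complexity itself. For the statistical part, we note that hold-out selection is empirical welfare maximization over a class of at most $K$ rules. One lemma therefore covers both stages.

We obtain two results. The first is the upper bound of PS, with a smaller constant and no larger remainder. The second is their lower bound, also with a better constant. The original proofs use conditions that the original statements omit, concerning the regression residual and the admissible size of treatment effects. We make these explicit and show that neither theorem holds without some such condition.

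The framework goes back to Manski (2004) and Kitagawa and Tetenov (2018). We take the decomposition of the cross-fitted score from Chernozhukov et al. (2018) and Athey and Wager (2021). Hold-out selection of a policy class is due to Mbakop and Tabord-Meehan (2021). On the probabilistic side, the closest arguments are those of Dudley (1978) and Csikós and Mustafa (2022). Section 3.3 explains what we borrow from them.

Section 2 fixes the notation and assumptions, Section 3 states and discusses the results, and Section 4 concludes. The Appendix contains the proofs, including those of the classical lemmas we use.

## 2 Setup

The data are $n$ independent copies of $W=(Y,D,X,Z)\sim P\in\mathbf P$, consisting of an outcome, a treatment, covariates, and an instrument. If the treatment is exogenous, $Z=D$. A policy is a map $\pi:\mathcal X\to\{0,1\}$, and $V(\pi)$ is its welfare gain. The nuisance functions are a conditional mean $m(x,d)$, an associated treatment effect function $\tau_m(x,d)$, and a weight $g(x,z)$. We often omit their arguments.

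The candidate policy classes are $\Pi_1,\dots,\Pi_K$, with union $\Pi$. Let $\pi^*$ and $\pi_k^*$ maximize $V$ over $\Pi$ and $\Pi_k$. The expected regret of a data-dependent rule $\hat\pi$ is
$$R_P(\hat\pi)=\mathbb E_P[V(\pi^*)-V(\hat\pi)].$$
The VC dimension of a class of binary functions is the largest number of points on which it realizes every binary pattern. We regard a subset of $\{0,1\}^N$ as a class of functions on $\{1,\dots,N\}$.

The following four assumptions are those of PS.

**Assumption 2.1 (Identification).** *$V(\pi)=\mathbb E[\pi(X)\tau_m(X,D)]$. Moreover, $\mathbb E[\tau_{\tilde m}-g\tilde m\mid X]=0$ for every $\tilde m$ in a class $\mathcal M$ that contains $m$ and its estimates.*

**Assumption 2.2 (DGP).** *$\mathbb E[Y^2]\leqslant B^2$, $\mathbb E[\tau_m^2]\leqslant B_\tau^2$, and $|g|\leqslant 1/\eta$, where $\eta\in(0,1/2)$.*

**Assumption 2.3 (First-stage Estimators).** *There are $\zeta_m,\zeta_g\in(0,1)$ with $\zeta_m+\zeta_g\geqslant1$, and a sequence $a(N)\to0$, such that estimators fitted on $N$ observations and evaluated at a new one satisfy*
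$$\mathbb E[(\hat m-m)^2]\vee\mathbb E[(\tau_{\hat m}-\tau_m)^2]\leqslant \frac{a(N)}{N^{\zeta_m}},\qquad \mathbb E[(\hat g-g)^2]\leqslant \frac{a(N)}{N^{\zeta_g}}.$$

**Assumption 2.4 (Policy Complexity).** *Each $\Pi_k$ has finite VC dimension.*

PS also use two properties of the residual $U=Y-m(X,D)$, in their Lemma A.9 and Section A.3.1.

**Condition R (Residuals).**

1. *$\mathbb E[U^2]<\infty$ and $\mathbb E[U\mid X,Z]=0$.*
2. *In the setting of Assumption 2.3, $\mathbb E[U^2(\hat g-g)^2]\leqslant\rho(N)^2$ for some sequence $\rho(N)\to0$.*

Part 1 expresses Neyman orthogonality with respect to $g$, and is automatic when the treatment is exogenous. PS use part 2 in the stronger form $\rho(N)^2=B^2a(N)/N^{\zeta_g}$, which they obtain by treating $B^2$ as a bound on the *conditional* variance of $U$. Condition R thus asks no more than their proof does. Remark 1 returns to it.

Define the doubly robust score $\Gamma=\tau_m+gU$ and let $\sigma^2=\mathbb E[\Gamma^2]$. Then $\sigma<\infty$ and $V(\pi)=\mathbb E[\pi(X)\Gamma(W)]$. A fitted score $\hat\Gamma=\tau_{\hat m}+\hat g(Y-\hat m)$ can be written as
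$$\hat\Gamma=\Gamma+\Delta-\beta,\tag{1}$$
where
$$\Delta=\tau_{\hat m}-\tau_m-g(\hat m-m)+U(\hat g-g),\qquad \beta=(\hat m-m)(\hat g-g).$$
With the estimators held fixed, Assumption 2.1 and Condition R(1) give $\mathbb E[\Delta\mid X]=0$.

Let $\|\cdot\|_p$ denote the $L^p(P)$ norm, again with the estimators held fixed. For a fit on $N$ observations, the triangle and Cauchy–Schwarz inequalities give
$$\mathbb E\|\Delta\|_2\leqslant\Big(1+\frac1\eta\Big)\sqrt{\frac{a(N)}{N^{\zeta_m}}}+\rho(N),\qquad \mathbb E\|\beta\|_1\leqslant\frac{a(N)}{N^{(\zeta_m+\zeta_g)/2}}.\tag{2}$$

## 3 Adaptive Welfare Maximization

### 3.1 Implementation

We recall the procedure of PS. The number of folds $J\geqslant2$ is fixed, and all splits are independent of the data.

**Algorithm 1 (AWM).**

1. Divide the observations into an estimation sample $E$ and a hold-out sample $H$, of sizes $n_E$ and $n_H$. Divide $E$ into folds $I_1,\dots,I_J$, each of size at least $\lfloor n_E/J\rfloor$.
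2. Fit a score $\hat\Gamma_j$ on $E\setminus I_j$ for each $j$. For each $k$, choose
$$\hat\pi_k\in\operatorname*{argmax}_{\pi\in\Pi_k}\ \sum_{j=1}^J\sum_{i\in I_j}\pi(X_i)\hat\Gamma_j(W_i).$$
3. Fit a score $\hat\Gamma_0$ on all of $E$, and return $\hat\pi^{AWM}=\hat\pi_{\hat k}$, where
$$\hat k\in\operatorname*{argmax}_{k\leqslant K}\ \sum_{i\in H}\hat\pi_k(X_i)\hat\Gamma_0(W_i).$$

Write $\hat\Gamma_j=\Gamma+\Delta_j-\beta_j$ as in (1), and set
$$s_n=\max_{0\leqslant j\leqslant J}\mathbb E\|\Delta_j\|_2,\qquad b_n=\max_{0\leqslant j\leqslant J}\mathbb E\|\beta_j\|_1.$$
Every fit uses at least $n_E/2-J$ observations. Hence (2) implies $s_n\to0$ and $b_n=o(n_E^{-1/2})$ as $n_E\to\infty$.

### 3.2 Theoretical Guarantees

**Theorem 1 (Regret Upper Bound).** *Under Assumptions 2.1–2.4 and Condition R, for every $P\in\mathbf P$ and all sample sizes,*
$$R_P(\hat\pi^{AWM})\leqslant\min_{k\leqslant K}\left(6(\sigma+\sqrt J s_n)\sqrt{\frac{VC(\Pi_k)}{n_E}}+V(\pi^*)-V(\pi_k^*)\right)+(\sigma+s_n)\sqrt{\frac{2\log K}{n_H}}+2b_n.\tag{3}$$
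*In particular, once $n_E$ is large enough,*
$$R_P(\hat\pi^{AWM})\leqslant\min_{k\leqslant K}\left(7\sigma\sqrt{\frac{VC(\Pi_k)}{n_E}}+V(\pi^*)-V(\pi_k^*)\right)+\sigma\sqrt{\frac K{n_H}}+2b_n.\tag{4}$$

Inequality (4) is Theorem 1 of PS with 7 in place of 58. Their statement describes the remainder as $o(n)$, a misprint for the $o(n^{-1/2})$ in their proof. To compare remainders, take equal folds and nonincreasing $a(\cdot)$, as their calculation does. Then (2) gives
$$2b_n\leqslant \frac{4\,a((1-J^{-1})n_E)}{n_E^{(\zeta_m+\zeta_g)/2}}.$$
The right side is $4R_{3,n_E}$ in their notation, which is at most the remainder in their equation (A.10). Since (3) holds at every sample size, it also gives a uniform bound over $\mathbf P$ whenever $\sigma$ and $\rho$ are controlled uniformly.

For the lower bound, let $\mathbf P_k$ be the set of $P\in\mathbf P$ under which $\Pi_k$ contains a maximizer of $V$ over $\Pi$.

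**Theorem 2 (Regret Lower Bound).** *Suppose $\mathbf P$ contains every distribution with an exogenous binary treatment that satisfies Assumption 2.2. For every integer $1\leqslant v\leqslant VC(\Pi_k)$ and every $n\geqslant v/(4\eta)$,*
$$\inf_{\hat\pi}\sup_{P\in\mathbf P_k}R_P(\hat\pi)\geqslant\min\left\{\frac3{16}\frac B\eta\sqrt{\frac vn},\ \frac38B_\tau\right\}.\tag{5}$$

PS take $v=VC(\Pi_k)-1$ and state the bound $0.16(B/\eta)\sqrt{v/n}-0.6B/n$. The distributions they construct have $|\tau_m|\geqslant\frac12(B/\eta)\sqrt{v/n}$, and so satisfy Assumption 2.2 only if $B_\tau$ is at least that large. In that case, the first term in (5) is the minimum, and it exceeds their bound. Some dependence on $B_\tau$ is unavoidable, because regret never exceeds $\mathbb E|\tau_m|\leqslant B_\tau$.

### 3.3 Discussion

The hard part of Theorem 1 is a bound of order $\sqrt{VC/n}$ on a weighted Rademacher average. The shortest earlier proofs we know combine two separate results. One converts the Sauer–Shelah lemma into a packing bound, following Dudley (1978) or Haussler (1995). The other converts a packing bound into a maximal inequality by chaining along metric nets. This is the route of Devroye and Lugosi (2001) and Vershynin (2018, Section 8.3). PS add a passage through VC-subgraph classes to accommodate the weights.

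More recent work keeps these ingredients. The simplified treatment of Csikós and Mustafa (2022) uses both, as does Zhang (2026, Lemma S3.3), who tracks explicit constants. Hanneke and Shaeiri (2026) give a new proof of a packing bound, and Zou (2026, Appendix A.2) uses chaining to extend the unweighted inequality to partial concept classes.

Lemma A.2 below replaces both results by one exponential-moment calculation and a numerical series. It constructs no nets, and the weights enter only as sampling probabilities. Sampling coordinates in order to apply the Sauer–Shelah lemma is Dudley's idea. Csikós and Mustafa use repeated subsampling to shrink a set system, which gives a bound with a logarithm that they then remove by chaining. Our recursion also runs over a geometric sequence of scales, and in that sense is a relative of chaining. The step we have not seen elsewhere is to average over the sampled coordinates and the random signs *together*, so that no guarantee on the distance between a policy and its representative is needed.

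Two remarks complete the comparison.

**Remark 1 (On Condition R).** Given part 1, part 2 holds if $\mathbb E[U^2\mid X,Z]$ is bounded. It also holds if $|\hat g-g|\leqslant c$ for a constant $c$, since for every $t>0$,
$$\mathbb E[U^2(\hat g-g)^2]\leqslant t\,\mathbb E[(\hat g-g)^2]+c^2\,\mathbb E[U^2\mathbf 1(U^2>t)].$$
It can therefore be enforced by truncating $\hat g$ at $\pm1/\eta$, which preserves Assumption 2.3.

Without part 2, one can move $U(\hat g-g)$ from $\Delta$ to $-\beta$ in (1). The proof of Theorem 1 is unchanged, but the remainder is only $o(n_E^{-\zeta_g/2})$. Some loss is necessary: Section A.2.3 gives a randomized experiment that satisfies Assumptions 2.1–2.4 and has regret of order at least $n^{-2/5}$. ■

**Remark 2 (The Cost of Model Selection).** PS note that $\sqrt K$ improves to $\sqrt{\log K}$ for sub-Gaussian scores. Ai, Wu, and Zhang (2026, Remark 2.2) obtain that rate for nonlinear welfare under an exponential tail condition. Inequality (3) shows that second moments suffice in the present setting, because symmetrized sums are conditionally sub-Gaussian whatever the tails of the score. ■

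## 4 Conclusion

The oracle inequality for AWM follows from a thinning argument for VC classes and two applications of one regret lemma. The thinning argument uses only a bound on the number of patterns that a class produces on $\ell$ points, so it may be useful in other problems where patterns are easy to count. We have not tried to optimize the constants.

## References

Ai, C., Z. Wu, and Z. Zhang (2026): "Data-automated policy learning for nonlinear welfare," arXiv:2606.01659.

Athey, S., and S. Wager (2021): "Policy learning with observational data," *Econometrica*, 89(1), 133–161.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): "Double/debiased machine learning for treatment and structural parameters," *The Econometrics Journal*, 21(1), C1–C68.

Csikós, M., and N. H. Mustafa (2022): "Optimal approximations made easy," *Information Processing Letters*, 176; arXiv:2008.08970.

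Devroye, L., M. Lerasle, G. Lugosi, and R. I. Oliveira (2016): "Sub-Gaussian mean estimators," *Annals of Statistics*, 44(6), 2695–2725.

Devroye, L., and G. Lugosi (2001): *Combinatorial Methods in Density Estimation*. Springer.

Dudley, R. M. (1978): "Central limit theorems for empirical measures," *Annals of Probability*, 6(6), 899–929.

Ehrenfeucht, A., D. Haussler, M. Kearns, and L. Valiant (1989): "A general lower bound on the number of examples needed for learning," *Information and Computation*, 82(3), 247–261.

Hanneke, S., and A. Shaeiri (2026): "Shattering, stars, and thresholds," arXiv:2612.37345.

Haussler, D. (1995): "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *Journal of Combinatorial Theory, Series A*, 69(2), 217–232.

Kitagawa, T., and A. Tetenov (2018): "Who should be treated? Empirical welfare maximization methods for treatment choice," *Econometrica*, 86(2), 591–616.

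Manski, C. F. (2004): "Statistical treatment rules for heterogeneous populations," *Econometrica*, 72(4), 1221–1246.

Massart, P. (2000): "Some applications of concentration inequalities to statistics," *Annales de la Faculté des Sciences de Toulouse*, 9(2), 245–303.

Mbakop, E., and M. Tabord-Meehan (2021): "Model selection for treatment choice: Penalized welfare maximization," *Econometrica*, 89(2), 825–848.

Ponomarev, K., and L. Shi (2026): "Adaptive welfare maximization," working paper, January 29.

Sauer, N. (1972): "On the density of families of sets," *Journal of Combinatorial Theory, Series A*, 13(1), 145–147.

Shelah, S. (1972): "A combinatorial problem; stability and order for models and theories in infinitary languages," *Pacific Journal of Mathematics*, 41(1), 247–261.

van der Vaart, A. W., and J. A. Wellner (1996): *Weak Convergence and Empirical Processes*. Springer.

Vershynin, R. (2018): *High-Dimensional Probability*. Cambridge University Press.

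Zhang, G. (2026): "The optimal sample complexity of pointwise replicable agnostic learning," arXiv:2610.25062.

Zou, L.-Y. (2026): "The optimal sample complexity of agnostic PAC learning for partial concept classes," arXiv:2611.27946.

## A Appendix

### A.1 Known Results and a Maximal Inequality

Estimated rules are assumed measurable. As in PS, expectations of suprema are outer expectations where necessary (van der Vaart and Wellner, 1996, Section 2.3). Throughout, $\xi_1,\xi_2,\dots$ are independent uniform signs. We use two elementary facts: for a bounded random variable $T$ and real numbers $\lambda,c_1,\dots,c_N$,
$$\lambda\,\mathbb E[T]\leqslant\log\mathbb E[e^{\lambda T}],\qquad \mathbb E\big[e^{\sum_i c_i\xi_i}\big]=\prod_i\cosh c_i\leqslant e^{\sum_ic_i^2/2}.\tag{A.1}$$

We begin with the counting lemma of Sauer (1972) and Shelah (1972) and its usual proof.

**Lemma A.1 (Sauer–Shelah).** *If $A\subseteq\{0,1\}^\ell$ has VC dimension at most $v$, where $1\leqslant v\leqslant\ell$, then $|A|\leqslant(e\ell/v)^v$.*

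*Proof.* Let $A_1$ and $A_2$ consist of the vectors in $\{0,1\}^{\ell-1}$ with at least one extension in $A$ and with two extensions in $A$, respectively. Then $|A|=|A_1|+|A_2|$, $VC(A_1)\leqslant v$, and $VC(A_2)\leqslant v-1$. Since $|A|\leqslant1$ when $v=0$ or $\ell=0$, induction and Pascal's rule give $|A|\leqslant\sum_{i\leqslant v}\binom\ell i$ for all $v,\ell\geqslant0$. For $1\leqslant v\leqslant\ell$, this sum is at most $(\ell/v)^v(1+v/\ell)^\ell\leqslant(e\ell/v)^v$. ■

The next lemma is the core of the paper. Part 1 is the finite-class bound of Massart (2000), and part 2 contains the thinning argument.

**Lemma A.2 (Weighted Rademacher Averages).** *Fix $w\in\mathbb R^N$, with Euclidean norm $\|w\|$. For $u\in\{0,1\}^N$ and nonempty $A\subseteq\{0,1\}^N$, let*
$$M_u=\sum_{i=1}^N\xi_iw_iu_i,\qquad r(A)=\mathbb E\Big[\max_{u\in A}M_u\Big].$$
*Then:*

1. $r(A)\leqslant\|w\|\sqrt{\tfrac12\log|A|}$;
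2. $r(A)\leqslant3\|w\|\sqrt{VC(A)}$.

*Proof.* Both claims are trivial if $w=0$ or $|A|=1$. By scaling, we may therefore assume $\|w\|=1$ and $v=VC(A)\geqslant1$.

For part 1, replacing each $u_i$ by $u_i-\frac12$ changes the maximum by a term with mean zero. Bounding a maximum of exponentials by their sum, (A.1) then gives $\lambda r(A)\leqslant\log|A|+\lambda^2/8$ for all $\lambda>0$. Take $\lambda=\sqrt{8\log|A|}$. We prove part 2 in two steps.

*Thinning.* Fix a nonempty $S\subseteq A$ and an integer $\ell\geqslant v$. Draw $\ell$ indices, independently of each other and of the signs, choosing $i$ with probability $w_i^2$. Write $u\sim u'$ if $u$ and $u'$ agree at every drawn index. Let $S'$ consist of the lexicographically first member of each equivalence class in $S$. The patterns of $S$ on the drawn indices form a subset of $\{0,1\}^\ell$ of VC dimension at most $v$, so Lemma A.1 gives $|S'|\leqslant(e\ell/v)^v$.

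Put $\lambda=\sqrt{2\ell}$. For fixed $u,u'\in S$, let $q=\sum_{i:u_i\neq u'_i}w_i^2$. By independence and (A.1),
$$\mathbb E\big[\mathbf 1(u\sim u')\,e^{\lambda(M_u-M_{u'})}\big]\leqslant(1-q)^\ell e^{\ell q}\leqslant1.$$
Now let $T=\max_{u\in S}M_u-\max_{u\in S'}M_u$. A maximizer in $S$ is equivalent to some member of $S'$, and hence
$$e^{\lambda T}\leqslant\sum_{u,u'\in S}\mathbf 1(u\sim u')\,e^{\lambda(M_u-M_{u'})}.$$
It follows that $\mathbb E[e^{\lambda T}]\leqslant|S|^2$, so $\lambda\mathbb E[T]\leqslant2\log|S|$. Since $S'$ is independent of the signs, this says
$$r(S)\leqslant\mathbb E[r(S')]+\sqrt{2/\ell}\,\log|S|.\tag{A.2}$$

*Summation.* Let $r_j$ be the largest value of $r(S)$ over nonempty $S\subseteq A$ with $|S|\leqslant(e4^j)^v$. Taking $\ell=4^jv$ in (A.2) gives
$$r_{j+1}\leqslant r_j+\sqrt{2v}\;2^{-j}\big(1+(j+1)\log4\big).$$
Since $1+5\log4<8$, part 1 gives $r_5\leqslant2\sqrt v$. Since $A$ is finite, $r(A)\leqslant r_j$ for all large $j$. Therefore
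$$r(A)\leqslant2\sqrt v+\sqrt{2v}\sum_{j\geqslant5}\frac{1+(j+1)\log4}{2^j}=2\sqrt v+\sqrt{2v}\;\frac{1+7\log4}{16}<3\sqrt v.\qquad■$$

Standard symmetrization transfers these bounds to the data. For a policy class $\mathcal C$ of finite VC dimension, define
$$\kappa(\mathcal C)=\min\big\{6\sqrt{VC(\mathcal C)},\ \sqrt{2\log|\mathcal C|}\big\},$$
where the second entry is infinite if $\mathcal C$ is infinite.

**Lemma A.3 (Maximal Inequality).** *Let $W_1,\dots,W_N$ be i.i.d., let $h\in L^2(P)$, and write $f_\pi(W)=\pi(X)h(W)$. Then*
$$\mathbb E\Big[\sup_{\pi\in\mathcal C}\sum_{i=1}^N\big(f_\pi(W_i)-\mathbb E[f_\pi]\big)\Big]\leqslant\kappa(\mathcal C)\sqrt N\,\|h\|_2.$$

*Proof.* Let $(W_i')$ be an independent copy of the sample. By Jensen's inequality and the symmetry of each pair $(W_i,W_i')$, the left side is at most
$$\mathbb E\Big[\sup_\pi\sum_i\xi_i\big(f_\pi(W_i)-f_\pi(W_i')\big)\Big]\leqslant2\,\mathbb E\Big[\sup_\pi\sum_i\xi_ih(W_i)\pi(X_i)\Big].$$
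Condition on the sample, and apply Lemma A.2 with $w_i=h(W_i)$ and $A=\{(\pi(X_i))_{i\leqslant N}:\pi\in\mathcal C\}$. This bounds the right side by $\kappa(\mathcal C)\,\mathbb E\|w\|\leqslant\kappa(\mathcal C)\sqrt N\|h\|_2$. ■

### A.2 Proofs of Theorems 1 and 2

One further lemma covers both maximizations in Algorithm 1.

**Lemma A.4 (Regret with Fitted Scores).** *Let $\mathcal C$ be a nonrandom policy class, and partition an i.i.d. sample of size $N$ into folds $I_1,\dots,I_L$, where $L\geqslant1$. For each $j$, let $\hat\Gamma_j=\Gamma+\Delta_j-\beta_j$ be a score as in (1), fitted independently of $(W_i)_{i\in I_j}$, with $\mathbb E\|\Delta_j\|_2\leqslant s$ and $\mathbb E\|\beta_j\|_1\leqslant b$. If $\hat\pi$ maximizes $\sum_j\sum_{i\in I_j}\pi(X_i)\hat\Gamma_j(W_i)$ over $\mathcal C$, then for every $\pi_0\in\mathcal C$,*
$$\mathbb E[V(\pi_0)-V(\hat\pi)]\leqslant\frac{\kappa(\mathcal C)(\sigma+\sqrt L\,s)}{\sqrt N}+b.$$

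*Proof.* The objective equals $NV(\pi)+G(\pi)-\sum_j\sum_{i\in I_j}\pi(X_i)\beta_j(W_i)$, where
$$G(\pi)=\sum_{i=1}^N\big(\pi(X_i)\Gamma(W_i)-V(\pi)\big)+\sum_{j=1}^L\sum_{i\in I_j}\pi(X_i)\Delta_j(W_i).$$
Comparing its values at $\hat\pi$ and $\pi_0$, and using $|\hat\pi-\pi_0|\leqslant1$, we get
$$N\big(V(\pi_0)-V(\hat\pi)\big)\leqslant\sup_{\pi\in\mathcal C}G(\pi)-G(\pi_0)+\sum_{j=1}^L\sum_{i\in I_j}|\beta_j(W_i)|.$$
The last term has mean at most $Nb$. Given the $j$-th fit, the variables $\pi(X_i)\Delta_j(W_i)$, $i\in I_j$, are i.i.d. and centered, because $\mathbb E[\Delta_j\mid X]=0$. In particular, $\mathbb E[G(\pi_0)]=0$.

Apply Lemma A.3 to the first sum in $G$ with $h=\Gamma$, and to each fold, given its fit, with $h=\Delta_j$. This yields
$$\mathbb E\Big[\sup_{\pi\in\mathcal C} G(\pi)\Big]\leqslant\kappa(\mathcal C)\Big(\sigma\sqrt N+s\sum_{j=1}^L\sqrt{|I_j|}\Big)\leqslant\kappa(\mathcal C)\sqrt N\,(\sigma+\sqrt L\,s).$$
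Dividing by $N$ gives the claim. ■

#### A.2.1 Proof of Theorem 1

Fix $k$. Lemma A.4, applied to the estimation sample with $\mathcal C=\Pi_k$ and $L=J$, gives
$$\mathbb E[V(\pi_k^*)-V(\hat\pi_k)]\leqslant6(\sigma+\sqrt Js_n)\sqrt{\frac{VC(\Pi_k)}{n_E}}+b_n.$$
Given the estimation sample, the class $\mathcal C=\{\hat\pi_1,\dots,\hat\pi_K\}$ and the score $\hat\Gamma_0$ are nonrandom. Apply Lemma A.4 to the hold-out sample with $L=1$, $\pi_0=\hat\pi_k$, $s=\|\Delta_0\|_2$, and $b=\|\beta_0\|_1$. Averaging over the estimation sample gives
$$\mathbb E[V(\hat\pi_k)-V(\hat\pi^{AWM})]\leqslant(\sigma+s_n)\sqrt{\frac{2\log K}{n_H}}+b_n.$$
Add the two displays and $V(\pi^*)-V(\pi_k^*)$, and minimize over $k$. This proves (3).

If $\sigma=0$, then $V\equiv0$ and (4) is trivial. Otherwise, $\sqrt Js_n\leqslant\sigma/7$ for all large $n_E$. Then (4) follows from (3), because $6\cdot\frac87<7$ and
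$$\Big(\frac87\Big)^2\,2\log K\leqslant\frac{128}{49e}K<K.\qquad■$$

#### A.2.2 Proof of Theorem 2

Like PS, we attach unknown signs to the points of a shattered set. We make nonzero outcomes rare, as is customary in lower bounds for heavy-tailed means (e.g., Devroye, Lerasle, Lugosi, and Oliveira, 2016). A sign that is never observed must then be guessed, as in Ehrenfeucht, Haussler, Kearns, and Valiant (1989), and no normal approximation is needed.

Let $\Pi_k$ realize every pattern on $x_1,\dots,x_v$, and set
$$q=\frac v{4\eta n}\leqslant1,\qquad\gamma=\min\Big\{\frac B{2\eta}\sqrt{\frac vn},\,B_\tau\Big\}.$$
Take $X$ uniform on these points, $D\sim\text{Bernoulli}(\eta)$, and $Q\sim\text{Bernoulli}(q)$, all independent. For $c\in\{-1,1\}^v$, define $P_c$ by $Y(0)=0$ and $Y(1)=c_jQ\gamma/q$ when $X=x_j$. Then
$$\mathbb E[Y^2]=\eta\gamma^2/q\leqslant B^2,\qquad\tau_m(x_j)=c_j\gamma,\qquad|g|\leqslant1/\eta.$$
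The class $\Pi_k$ contains a rule that treats $x_j$ exactly when $c_j=1$, so $P_c\in\mathbf P_k$. Each wrong decision costs $\gamma/v$.

Draw $c$ uniformly. Let $F_j$ be the event that no observation has $X_i=x_j$ and $D_i=Q_i=1$. By the union bound, its probability is at least $1-n\eta q/v=3/4$. Given $F_j$, the sign $c_j$ is uniform and independent of the data. Any rule therefore errs at $x_j$ with probability at least $3/8$. Summing over $j$, its regret averaged over $c$ is at least $3\gamma/8$, which proves (5). ■

#### A.2.3 Proof of Remark 1

It remains to construct the example. Let $P(X=x)=p_x=2^{-x}$ for $x=1,2,\dots$. Let $D$ be a fair coin and $\varepsilon$ be standard normal, with $X,D,\varepsilon$ independent. Set
$$Y(d)=-d+p_X^{-2/5}\varepsilon.$$
Then $\tau_m=-1$, $|g|=2$, and $\mathbb E[Y^2]=\frac12+\sum_xp_x^{1/5}<\infty$. Take $K=1$, and let $\Pi_1$ consist of the rule that treats nobody and the rules $\pi_x=\mathbf 1(\,\cdot=x)$. This class has VC dimension one. Treating nobody is optimal, and $V(\pi_x)=-p_x$.

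For a training sample of size $N\geqslant2$, choose $x_N$ so that $q=p_{x_N}$ lies in $(\frac12N^{-2/5},N^{-2/5}]$. Use the estimators
$$\hat m=m,\qquad\hat g=g+q^{-2/5}\mathbf 1(X=x_N).$$
Since $\mathbb E[(\hat g-g)^2]=q^{1/5}\leqslant N^{-2/25}$, Assumptions 2.1–2.4 hold with $\zeta_g=1/25$, $\zeta_m=24/25$, and $a(N)=N^{-1/25}$.

Take $J=2$ and $n_E=n_H=2N$, and let $\tilde V(\pi)=n_E^{-1}\sum_{i\in E}\pi(X_i)\Gamma(W_i)$. The algorithm maximizes $\tilde V(\pi)+T\pi(x_N)$, where
$$T=\frac{q^{-4/5}}{2N}\sum_{i\in E:\,X_i=x_N}\varepsilon_i.$$
The number of terms in this sum, divided by $2Nq$, tends to one in probability. Hence $T$ is asymptotically centered normal with scale $q^{-3/10}(2N)^{-1/2}\asymp N^{-19/50}$.

Since $0\in\Pi_1$, Lemma A.3 with $h=\pm\Gamma$ gives $\delta=\sup_{\Pi_1}|\tilde V-V|=O_P(N^{-1/2})$. Both $\delta$ and $q\asymp N^{-20/50}$ are negligible relative to the scale of $T$, so $P(T>q+2\delta)\to1/2$. On this event, the objective exceeds $\delta$ at $\pi_{x_N}$ and is at most $\delta$ at every other rule. The algorithm then selects $\pi_{x_N}$, and so
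$$R_P(\hat\pi^{AWM})\geqslant\big(\tfrac12-o(1)\big)\,q\asymp n^{-2/5}.\qquad■$$
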